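# Full-Bandwidth Reduce on Every Direct Network, with Tight Worst-Case Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reduce of vectors of length $B$ cannot finish before a message from the farthest processor, which takes about $B+L$ cycles at distance $L$. We determine how much longer it must take in the worst case. Our model follows the Cerebras Wafer-Scale Engine. Every node has a router and a processor, and links and processor ports carry one word per cycle in each direction. Routers cannot add, and passing through a processor costs $\tau$ cycles.

For every connected network of $P$ such nodes and every associative, commutative operation, we construct a Reduce with runtime
$$B+L+O\Big(\tau\min_{2\le k\le P}\big(L/k+k\log_kP\big)\Big).$$
The overhead over $B+L$ does not depend on $B$. It is $O(\tau\sqrt L)$ on every connected part of a 2D wafer, whatever its defects. On intact meshes and tori we reduce it to $O(\tau^2\log P)$.

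We prove lower bounds for data-independent schedules with arbitrary coding, for $B\ge16\tau PL^2$. In this setting the general bound and the $O(\tau\sqrt L)$ bound are tight in the worst case. Reducing a row of $P\ge\tau^3$ processors to one end has overhead $\Theta(\tau^2\log P)$. On every tree of bounded degree, our construction is optimal up to a constant factor in $\tau$.

## 1 Introduction

### 1.1 Motivation

The routers of the Cerebras Wafer-Scale Engine (WSE) can duplicate data. Luczynski et al. [1] observed that this makes a Broadcast exactly as fast as one message. The routers cannot add, however. In a Reduce, partial sums must leave the network, enter a processing element (PE) through its single port, and return.

This creates a conflict between bandwidth and latency. A chain of PEs runs at full bandwidth, but pays a delay $\tau$ at every PE. A branching tree has fewer such delays, but a PE with two children receives $2B$ words. Long jumps between PEs compete for links. We ask how much of this cost is unavoidable. We ask it for every topology, since defects and placement constraints can leave an application with an irregular set of PEs.

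### 1.2 Limitations of state-of-the-art

Luczynski et al. search over single reduction trees on a row of PEs. They come within a factor $1.4$ of a lower bound in their cost model, assuming that all messages travel towards the root. For long vectors their best algorithm is the chain, which exceeds the message time by about $\tau P$ cycles. In 2D, their algorithms either spend at least $2B$ cycles or pass through all $P$ PEs in sequence.

For general topologies, tree packing gives optimal bandwidth when latency is ignored. Yang [2] names schedules that are also optimal in delay as a next step. Algorithms that achieve both are classical for fully connected networks [3, 4], where distance and link conflicts play no role.

### 1.3 Key Insights and Contributions

A *direct network* has a PE at every router. Let $L$ be the largest distance from the root and let $T^\star$ be the optimal Reduce time in the model of Section 3. Then $T^\star\ge B+L$. The *overhead* of a schedule with runtime $T$ is $T-B-L$. With $k$ ranging over the integers, define
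$$\Phi=\min_{2\le k\le P}\Big(\frac Lk+k\log_kP\Big),\qquad B_0=16\tau PL^2 .$$

**Theorem 1.1.**

*(a) For every connected direct network, every root and every $B$, we have $T^\star\le B+L+O(\tau\Phi)$.*

*(b) For all integers $k\ge2$ and $h\ge1$, there is a rooted tree network of maximum degree 3, with $L=hk^2$ and $P\le k^{4h}$, on which $T^\star\ge B+L+\Omega(\tau\Phi)$ for all $B\ge B_0$.*

All implied constants are absolute. Our contributions are as follows.

1. **Algorithm.** Our *Bypass Reduce* uses one reduction tree for the even entries and one for the odd entries, an idea from the two-tree algorithm of Sanders, Speck and Träff [3]. We show how to fit two such trees into any network without overloading a link or port. PEs accumulate their values *away* from the root, and the sums return through the routers without stopping.
2. **Lower bound.** On a tree network with $B\ge B_0$, we extract the structure of a Bypass Reduce from any sufficiently fast schedule. The schedule may use both link directions, multicast, unbounded buffers and arbitrary coding across entries.
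3. **Optimality on each tree.** For each tree of bounded degree and $B\ge B_0$, a quantity computable in polynomial time determines $T^\star$ up to a constant factor in $\tau$ (Theorem 6.2).
4. **The value of router hardware.** The bound $B+L$ holds even for routers that compute. In this model, adders in the routers can therefore save only $O(\tau\Phi)$ cycles, however long the vector is.

| Network | Overhead achieved, for all $B$ | Overhead necessary, for $B\ge B_0$ |
|---|---|---|
| Any connected direct network | $O(\tau\Phi)$ | $\Omega(\tau\Phi)$ in the worst case |
| Any connected subgraph of the 2D mesh | $O(\tau\sqrt L)$ | $\Omega(\tau\sqrt L)$ in the worst case |
| Any mesh or torus | $O(\tau^2\log P)$ | $\Omega(\tau^2\log P)$ on a row with $P\ge\tau^3$, rooted at one end |

### 1.4 Limitations of the Proposed Approach

We prove theorems in a cycle-level model and report no measurements. Our routers follow a fixed pattern of period two. We do not model the color limits or reconfiguration costs of the CS-2. The algorithm needs a commutative operation.

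The matching lower bounds require long vectors and data-independent schedules. We do not claim that the logarithmic overhead is tight on an intact 2D mesh.

## 2 Background

In a *Reduce*, every PE starts with a vector of $B$ words, and the root must obtain their entrywise sum. In a *Broadcast*, every PE must obtain the vector of the root. An *AllReduce* delivers the sum to every PE.

We take the hardware parameters from [1]. The routers of the WSE form a 2D mesh whose links move one word per cycle in each direction. A *ramp* of the same bandwidth connects each router to its PE. Crossing the ramp takes $T_R$ cycles, and storing a received word takes one more. A detour through a PE thus costs $\tau=2T_R+1$ cycles. On the CS-2, $T_R=2$ and $\tau=5$.

## 3 Performance Model

The model of [1] estimates runtime from aggregate costs. We instead account for every channel in every cycle.

The network is a connected simple graph $G$ with $P\ge2$ nodes and a root $r$. Each node has a router and a PE. The *channels* are two directed *links* for each edge, an *out-ramp* from each PE to its router, and an *in-ramp* from each router to its PE.

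A *transmission* puts one word on one channel in a cycle $t\ge0$. The rules are:

- Each channel has at most one transmission per cycle. The word arrives at time $t+1$ on a link and at time $t+T_R$ on a ramp, where $T_R\ge1$ is an integer.
- Every transmission by a router *copies* one transmission that has already arrived there. Buffering and multicast are allowed.
- A PE stores a word one cycle after it arrives. It may transmit any function of its input and its stored words.

Words belong to a finite abelian group $A$ with $|A|\ge2$. Schedules are *data-independent*: which transmissions occur, and which ones copy which, is fixed in advance. The runtime is the time by which the root's input and stored words determine the sum.

Our algorithms never use multicast and only add a received word to one entry of the local vector. They therefore work for every associative, commutative operation.

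| Symbol | Description |
|---|---|
| $P$ | Number of PEs |
| $B$ | Vector length in words |
| $d(x)$ | Distance in $G$ from $x$ to the root |
| $L$ | $\max_x d(x)$ |
| $\tau$ | $2T_R+1\ge3$ |
| $u$ | $\tau+4$ |
| $\log$ | Logarithm to base 2 |

### 3.1 The Message Bound

Fix a Reduce schedule with runtime $T$. Discard all transmissions that are not complete by time $T$, counting the storing cycle for in-ramps.

A transmission $a$ *feeds* a transmission $b$ if $b$ copies $a$, or if $b$ leaves a PE that has already stored $a$. A *trail from $x\ne r$* is a sequence of transmissions, each feeding the next. It starts on the out-ramp of $x$ and ends with its first use of the in-ramp of $r$. Every use of an in-ramp, including the last, is a *stop* at that PE.

**Lemma 3.1.** *For each $x\neq r$ there are $B$ pairwise disjoint trails from $x$. Their average number of stops $s(x)\ge1$ satisfies*
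$$d(x)+\tau s(x)\le T-B+1 .$$

*Proof.* If there are no $B$ disjoint trails, Menger's theorem gives a set $Z$ of fewer than $B$ transmissions that meets every trail from $x$. Fix all inputs except that of $x$. Call a transmission *exposed* if it ends a feeding sequence that starts on the out-ramp of $x$ and avoids $Z$.

By induction on time, the word of every unexposed transmission is a function of the words in $Z$. No transmission on the in-ramp of $r$ is exposed. The result therefore takes at most $|A|^{B-1}$ values. But the sum takes $|A|^B$ values, a contradiction.

A trail with $s$ stops lasts at least $d(x)+\tau s$ cycles. The $B$ trails have distinct starting times, all at least $0$, and distinct finishing times, all at most $T$. Their average duration is thus at most $T-(B-1)$. ∎

In particular, $T^\star\ge B-1+L+\tau$, the time to send one vector over distance $L$. The same proof applies to routers that compute, if each arrival at a router feeds all its subsequent transmissions.

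## 4 Two-Tree Modules

We assign entry $j$ of the vector to *class* $j\bmod2$, and each class gets its own reduction tree. For full bandwidth, the two trees together should use each channel at most twice.

A PE can thus receive one stream of each class, or two streams of the same class. In either case it sends one stream of each class. We build groups of PEs that offer this same interface.

### 4.1 Modules

A *route* is a sequence of consecutive channels that passes through no PE in its interior. A *module at router $v$* consists of a set $S$ of PEs and a *wiring* for each pair of classes $(p,q)\in\{0,1\}^2$. Such a wiring has the following routes.

- Two *inputs* start at router $v$. The first has class $p$ and the second has class $q$.
- One route of each class starts at every PE of $S$.

In each class, exactly one route that starts at a PE ends at router $v$. It is the *output* of that class. All other routes end at PEs of $S$. We require two properties:

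1. Following the routes of one class from any PE leads to the output of that class.
2. The wiring uses each channel at most twice.

A link is *straight* in a wiring if all routes that use it enter it directly from one and the same link. The *cost* of a route is $1$ per straight link and $2$ per other link, plus $\tau+2$ if it ends at a PE. The *delay* of an input, or of a PE in a given class, is the total cost of the routes from there up to and including the output.

For a module $U$, let $\alpha(U)$ be the largest delay of the first input, and let $\beta(U)\ge\alpha(U)$ be the largest delay of either input. Both maxima range over the four wirings. The delay of a PE means its maximum over wirings and classes.

A single PE $v$ is a module $[v]$. Both inputs use its in-ramp and both outputs use its out-ramp. It has $\alpha=\beta=\tau+2\le u$, and its PE has delay $0$.

### 4.2 Operations

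**Lift.** A module at router $c$ becomes a module at a neighbor $v$, provided it does not use the edge $vc$. Prefix both inputs with the link $v\to c$, and extend both outputs by $c\to v$. This adds at most $4\le u$ to $\alpha$ and $\beta$, and at most $2$ to each PE delay. If both old outputs ended with the same link, then $c\to v$ is straight, and these increments are $3$ and $1$.

The next two operations take modules $U$ and $V$ at the same router, with disjoint PEs and channels. We describe the wiring for $(p,q)$ and write $\bar p=1-p$.

**Series $U\triangleright V$.** Wire $U$ for $(p,q)$ and $V$ for $(0,1)$. Join each output of $U$ to the input of $V$ of the same class. Keep the inputs of $U$ and the outputs of $V$.

**Cross $U\otimes V$.** Wire $U$ for $(p,p)$ and $V$ for $(q,\bar p)$.

- The first inputs of $U$ and of $V$ become the first and second input, respectively.
- Join the class-$p$ output of $V$ to the second input of $U$.
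- Join the class-$\bar p$ output of $U$ to the second input of $V$.
- Keep the class-$p$ output of $U$ and the class-$\bar p$ output of $V$.

**Lemma 4.1.** *Both operations produce modules, with the following upper bounds.*

| | $\alpha$ | $\beta$ | Delay added to PEs of $U$ | Delay added to PEs of $V$ |
|---|---|---|---|---|
| $U\triangleright V$ | $\beta(U)+\beta(V)$ | $\beta(U)+\beta(V)$ | $\beta(V)$ | $0$ |
| $U\otimes V$ | $\alpha(U)$ | $\alpha(V)+\beta(U)$ | $\beta(V)$ | $\beta(U)$ |

*Proof.* Joining routes changes no channel load, and straight links stay straight. In a series, both classes flow from $U$ to $V$. In a cross, class $p$ flows only from $V$ to $U$, and class $\bar p$ only from $U$ to $V$. So neither class acquires a cycle, and each PE reaches the output.

A stream that passes into the other module pays at most that module's $\beta$. This gives the first row and the last two columns. In a cross, the first input passes only through $U$, as its first input. The second passes through $V$ as its first input, and continues through $U$ only if $q=p$. ∎

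The bound on $\alpha(U\otimes V)$ does not depend on $V$, and the bound on $\beta(U\otimes V)$ does not depend on $\beta(V)$. Crossing twice with single PEs therefore gives any module two fast inputs. This is the main tool of the construction.

From now on, an absent operand is simply omitted from an expression. The next lemma handles routers of large degree.

**Lemma 4.2.** *Let $U_1,\dots,U_m$ be disjoint modules at one router, each with $\alpha\le2u$ and $\beta\le4u$. They can be combined into a module, their* bundle*, with $\alpha\le2u$ and $\beta\le6u$. The delay of a PE of $U_i$ grows by at most $8u+10u\log i$.*

*Proof.* For $i=m,\dots,1$, put $X_i=Y_{2i}\otimes Y_{2i+1}$ and $Y_i=U_i\otimes X_i$, where $Y_j$ is absent for $j>m$. The bundle is $Y_1$.

By Lemma 4.1, all these modules have $\alpha\le2u$. Hence $\beta(Y_i)\le6u$ and $\beta(X_i)\le8u$. Forming $Y_i$ adds at most $8u$ to a PE of $U_i$. Each of the $\lfloor\log i\rfloor$ steps from $Y_j$ to $Y_{\lfloor j/2\rfloor}$ adds at most $6u+4u$. ∎

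### 4.3 From Modules to Schedules

**Lemma 4.3.** *Let $W$ be a module at router $r$ that contains all PEs except $r$. If every PE has delay at most $\lambda$ in $W\triangleright[r]$, then Reduce takes at most $B-1+\lambda$ cycles.*

*Proof.* Take any wiring of $W\triangleright[r]$ and delete its inputs and outputs. Each class now forms a spanning tree of PEs directed towards $r$.

We first schedule entries $0$ and $1$. Handle the routes one at a time, each after all routes of its class that end at its sender. A word is ready for the out-ramp once the sender has stored and added the words of its children in that tree. For a leaf this is time $0$. The word is ready for each later channel when it arrives there.

Give every channel two *slots*, the even cycles and the odd cycles. Transmit a ready word at once if the current slot is unreserved, and one cycle later otherwise. Then reserve the slot used. This always succeeds, because a channel is used at most twice.

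Two words that use a straight link have different slots on the preceding link. They arrive in cycles of different parity, so neither waits. Any other link takes at most two cycles, including waiting. The two ramps and the storing cycle take at most $2(T_R+1)+1=\tau+2$ cycles. Each route thus takes at most its cost, and both entries are complete by time $\lambda$.

Entry $j$ repeats the schedule of entry $j\bmod2$, shifted by $2\lfloor j/2\rfloor\le B-1$ cycles. Even shifts preserve slots, so no two transmissions collide. ∎

No word waits more than one cycle in a router, and every PE sends and receives at most one word per cycle.

## 5 Reduce

Fix a shortest-path tree of $G$ rooted at $r$. We picture the root at the top and write $G_v$ for the set of nodes in the subtree of $v$.

### 5.1 Segmentations

A *segmentation* partitions the nodes into downward paths, called *segments*, with $\{r\}$ as a segment by itself. A tree edge between different segments is *cut*. A child across a cut edge is a *side child*. It is the top of its own segment.

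Let $g(v)\ge1$ be the number of nodes at or below $v$ in its segment. The path from $x$ to $r$ meets some number $n(x)$ of segments. The first node it visits in each is an *entry node* of $x$. Define
$$\sigma(x)=\sum_{v\text{ entry node of }x}g(v).$$
Equivalently, $\sigma(x)$ is $g(x)$ plus the sum of $g(v)$ over the upper ends $v$ of the cut edges on the path.

The quantity $\sigma(x)$ counts stops in the following pattern. Data that enters a segment moves down to its bottom, stopping at each node to collect more data. It then travels up to the next segment without stopping. Long segments make entering expensive, while short segments make passing through expensive.

### 5.2 Bypass Reduce

Call the top two nodes and the bottom node of each segment *stations*. The other nodes are *bypass nodes*. Working upwards from the leaves, we build a module $M_v$ at router $v$ on the PEs of $G_v$.

Let $H_v$ be the lifted module of the child of $v$ in the same segment. Let $W_v$ be the bundle of the lifted modules of the side children, ordered by decreasing subtree size. Either may be absent. Put
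$$M_v=\begin{cases}[v]\otimes(H_v\otimes W_v)&\text{if }v\ne r\text{ is a station},\\ ([v]\otimes W_v)\triangleright H_v&\text{if }v\text{ is a bypass node},\\ W_r\triangleright[r]&\text{if }v=r.\end{cases}$$

**Theorem 5.1.** *Let $\delta$ be the maximum degree of the tree. For every segmentation, Bypass Reduce has runtime at most*
$$B-1+\max_x\Big(d(x)+24u\,\sigma(x)+10u\min\{\log P,\ \sigma(x)\log\delta\}\Big).$$

*Proof.* We first show three bounds for $v\ne r$ by induction, writing $g=g(v)$:

1. If $v$ is a station, then $\alpha(M_v)\le u$.
2. If $v$ is the top or bottom of its segment, then $\beta(M_v)\le3u$.
3. In all cases, $\beta(M_v)\le(4g-1)u$.

Side children are tops, so their lifted modules have $\alpha\le2u$ and $\beta\le4u$. Lemma 4.2 gives $\alpha(W_v)\le2u$ and $\beta(W_v)\le6u$. Bound 3 for the child gives $\beta(H_v)\le4(g-1)u$.

Bound 1 is immediate from Lemma 4.1. For bound 2, either $H_v$ is absent or it is lifted from a station. In both cases $\alpha(H_v\otimes W_v)\le2u$, so $\beta(M_v)\le3u$. Bound 3 for $g=1$ is bound 2. For $g\ge2$, a station has $\beta(M_v)\le\beta(H_v)+u$, and a bypass node has $\beta(M_v)\le3u+\beta(H_v)$. Both are at most $(4g-1)u$.

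By Lemma 4.1, forming $M_v$ adds at most the following delays. The last column also covers $v=r$.

| | PEs of $H_v$ | PE $v$ | PEs of $W_v$ |
|---|---|---|---|
| Station | $7u$ | $(4g+2)u$ | $(4g-3)u$ |
| Bypass node | $0$ | $(4g+2)u$ | $(4g-3)u$ |

At a bypass node, both outputs of $M_v$ are outputs of $H_v$, so they end with the same link. Lifting $M_v$ then adds only $1$ to each PE delay. Lifting from a station adds at most $2$.

Now follow a PE $x$ through the construction. Charge $1$ for each lift, for a total of $d(x)$. Consider the remaining delay in a segment with entry node $v$.

- Entering costs at most $(4g(v)+5)u+10u\log i$ if $x$ lies in the subtree of the $i$-th side child of $v$. If $x=v$, the same bound holds with $i=1$.
- At most two stations of the segment lie strictly above $v$. They cost at most $14u$.
- The lifts from stations cost at most $3\le u$ extra.

The segment thus contributes at most $24u\,g(v)+10u\log i$.

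The subtree of the $i$-th side child has at most $|G_v|/i$ nodes. So the product of the indices $i$ along the path is at most $P$. Also, each index is at most $\delta$, and there are $n(x)\le\sigma(x)$ of them. Summing over the segments and applying Lemma 4.3 completes the proof. ∎

It remains to choose the segmentation.

### 5.3 Arbitrary Networks

We use a variant of heavy-path decomposition [5, 6].

**Lemma 5.2.** *For every integer $k\ge2$, some segmentation has $\sigma(x)\le L/k+2k(1+\log_kP)$ for all $x$.*

*Proof.* The *rank* of $v$ is $\lfloor\log_k|G_v|\rfloor$. It lies between $0$ and $R=\lfloor\log_kP\rfloor$. Put a child $c$ in the segment of its parent $v$ exactly when $c$ is the only child with the same rank as $v$, and $k$ does not divide $d(v)$. Then the root is alone, and segments have at most $k$ nodes. In particular, $g(x)\le k$.

Consider the cut edges from a child $c$ to its parent $v$ on the path of $x$. The rank increases on at most $R$ of them, and each of these contributes at most $k$.

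If $c$ and $v$ have the same rank $\rho$, then no child continues the segment of $v$, so $g(v)=1$. At most $\lceil L/k\rceil$ such edges have $k\mid d(v)$. For the others, $v$ has a second child of rank $\rho$, so $|G_v|>|G_c|+k^\rho$. Subtree sizes of rank $\rho$ lie in $[k^\rho,k^{\rho+1})$, so this happens at most $k-2$ times per rank. In total,
$$\sigma(x)\le k+kR+\lceil L/k\rceil+(k-2)(R+1)\le L/k+2k(R+1).\qquad∎$$

*Proof of Theorem 1.1(a).* Combine Theorem 5.1 with Lemma 5.2. For $2\le k\le P$, both $k$ and $\log P$ are at most $k\log_kP$. ∎

**Corollary 5.3.** *The overhead is always $O(\tau\sqrt{L\log P}+\tau\log P)$. Hence $T^\star=(1+o(1))(B+L)$ whenever $\tau^2\log P=o(B+L)$. On every connected subgraph of the 2D mesh, the overhead is $O(\tau\sqrt L)$.*

*Proof.* For the first bound take $k=\max\{2,\lceil\sqrt{L/\log P}\,\rceil\}$. A subgraph of the 2D mesh has $P\le2(L+1)^2$. There, $k=\lceil\sqrt L\rceil+1$ gives $\log_kP\le5$. ∎

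Here $L$ is measured in the surviving network, so it includes the detours forced by defects.

### 5.4 Meshes and Tori

A PE close to the root has time to spare while distant data is in transit. Segments can therefore grow towards the root.

**Theorem 5.4.** *If $G$ is a Cartesian product of paths and cycles, then $T^\star\le B+L+O(\tau^2\log P)$ for every root and every $B$.*

*Proof.* Let the factors have $n_1,\dots,n_D\ge2$ nodes, so $D\le\log P$. In each factor, fix a shortest-path tree from the root's coordinate. Deleting that coordinate leaves at most two paths, which we call *arms*.

The parent of a node is obtained by moving its last non-root coordinate one step towards the root's coordinate. This gives a shortest-path tree of $G$. Its non-root nodes split into *rays*. Along a ray of dimension $i$, the earlier coordinates are fixed, coordinate $i$ runs through an arm, and the later coordinates equal those of $r$.

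Put $\theta=24u$. Number each ray $0,1,2,\dots$ from its far end and divide it into segments in that order. A segment with bottom number $j$ gets $1+\lfloor j/\theta\rfloor$ nodes, or all remaining nodes if there are fewer. Then every node numbered $j$ has $g\le1+j/\theta$.

The positive bottom numbers grow by a factor of at least $1+1/\theta$, and $(1+1/\theta)^\theta\ge2$. So a ray of dimension $i$ has at most $2+\theta\log n_i$ segments.

The path of $x$ enters at most one ray of dimension $i$, say at number $j_i$. Put $j_i=0$ if it enters none. All later segments of that ray are entered at their bottoms. Hence
$$\sigma(x)\le1+\sum_i\big(j_i/\theta+2+\theta\log n_i\big).$$
Moving each non-root coordinate of $x$ to the far end of its arm shows that $d(x)+\sum_ij_i\le L$. Therefore
$$d(x)+\theta\sigma(x)\le L+\theta\,(1+2\log P+\theta\log P),$$
and Theorem 5.1 applies. ∎

### 5.5 Broadcast and AllReduce

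Reverse time and all channels in our schedule, and replace each addition by a copy inside the PE. This gives a Broadcast with the same runtime that uses no multicast. Running the two in sequence gives an AllReduce in $2B+2L+O(\tau\Phi)$ cycles on every connected direct network. With a central root, $L$ is the radius. We do not claim that this AllReduce is optimal.

## 6 Lower Bound

In this section the network $G$ itself is a tree. For long vectors, a fast schedule nearly saturates every link towards the root. We show that this forces it to follow a segmentation on average.

### 6.1 Trees

Fix a schedule with runtime $T$, and fix $B$ disjoint trails from each $x\ne r$ as in Lemma 3.1.

**Lemma 6.1.** *Suppose $B\ge8PL(T-B)$. Then there is a segmentation such that every $x\ne r$ satisfies*
$$n(x)\le4s(x)+\tfrac32\qquad\text{and}\qquad\sum_{v\text{ entry node of }x}\max\{g(v)-2,0\}\le\tfrac83s(x).$$
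*In particular, $\sigma(x)\le14s(x)$.*

*Proof.* Put $Q=T-B$ and $\eta=PQ/B\le1/(8L)$. Each channel has at most $B+Q$ transmissions. For $v\ne r$, write $v^\uparrow$ for the link to its parent and $v^\downarrow$ for the link from its parent.

**Step 1: Few trails turn upwards without stopping.** A *bounce* is a transmission on some $v^\uparrow$ that copies one on $v^\downarrow$. The first use of $v^\uparrow$ by a trail from $v$ is not a bounce, because that trail has not yet left $G_v$. So each upward link has at most $Q$ bounces.

Call a trail *clean* if it contains no bounce. Among the trails from any one node, at most $(P-1)Q$ are not clean. We will use the following fact.

> (∗) If a clean trail starts outside $G_w$ and uses $w^\uparrow$, then it stops in $G_w$.

To see this, consider the first upward link $y^\uparrow$ after the trail enters $G_w$. Then $y\in G_w$, and the previous link on the trail is $y^\downarrow$. As there is no bounce, the trail stops at $y$.

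**Step 2: The segmentation.** Let $c$ be a child of $v\ne r$. Call a transmission on $v^\uparrow$ *$c$-direct* if it copies one on $c^\uparrow$. Define $f_c\ge0$ so that exactly $T-f_cB$ transmissions are $c$-direct. Then at most $f_cB$ transmissions on $v^\uparrow$ are not $c$-direct.

No transmission is direct for two different children $c,c'$. Hence $f_c+f_{c'}\ge T/B\ge1$. For the children of $r$, put $f_c=1$.

Let $\varphi(x)$ be the sum of $f_c$ over the nodes $c\ne r$ on the path from $x$ to $r$, including $x$. Put $c$ in the segment of its parent $v$ exactly when $\lfloor4\varphi(c)\rfloor=\lfloor4\varphi(v)\rfloor$. This requires $f_c<1/4$. So it holds for at most one child of each node, and for no child of $r$.

We obtain a segmentation with $n(x)\le4\varphi(x)+1$. In each segment, the values $f_c$ of the nodes below the top sum to less than $1/4$.

**Step 3: Many segments force many stops.** Let $c$ lie on the path of $x$, with parent $v\ne r$. Consider the first use of $v^\uparrow$ by each trail from $x$. The number of trails that are clean and not $c$-direct at this point is at least
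$$B-(T-f_cB)-(P-1)Q=(f_c-\eta)B .$$
Such a trail reaches $v^\uparrow$ from the out-ramp of $v$, or from $w^\uparrow$ for a sibling $w$ of $c$. In the first case it stops at $v$. In the second it stops in $G_w$ by (∗). Either way it stops in $G_v\setminus G_c$. When $v=r$, all $B=f_cB$ trails stop in $G_v\setminus G_c$, namely at $r$.

The sets $G_v\setminus G_c$ along the path are disjoint. Hence $s(x)\ge\varphi(x)-L\eta\ge\varphi(x)-1/8$. This proves the first inequality.

**Step 4: Data entering a segment must travel down it.** Let $v_0$ be an entry node of $x$ with $m=g(v_0)-1\ge2$. Let $v_1,\dots,v_m$ be the nodes below it in its segment, in downward order. Note that $v_0\ne r$ and $x\in G_{v_0}\setminus G_{v_1}$. We claim:

> (∗∗) If $0\le i<m$ and $y\in G_{v_i}\setminus G_{v_{i+1}}$, then at least $3B/4$ trails from $y$ use $v_m^\downarrow$ before their first use of $v_i^\uparrow$.

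Trace each trail from $y$ backwards from its first use of $v_i^\uparrow$. The trails are disjoint, so all but at most $f_{v_{i+1}}B$ of them come directly from $v_{i+1}^\uparrow$. Of these, all but at most $f_{v_{i+2}}B$ come directly from $v_{i+2}^\uparrow$, and so on. Fewer than $B/4$ trails are lost before we reach $v_m^\uparrow$. The remaining trails started outside $G_{v_m}$, so they used $v_m^\downarrow$ earlier. This proves (∗∗).

**Step 5: The downward trip has many stops.** Fix $i$ with $1\le i<m$, and apply (∗∗) to $y=v_i$. At least $3B/4$ trails from $v_i$ use $v_{i+1}^\downarrow$ before they first leave $G_{v_i}$. These transmissions do not copy transmissions on $v_i^\downarrow$. Thus at most $B/4+Q$ transmissions on $v_{i+1}^\downarrow$ copy one on $v_i^\downarrow$.

Now apply (∗∗) with index $0$ and $y=x$. At least $3B/4$ trails from $x$ use $v_{i+1}^\downarrow$. Consider the first such use on each. The number of these trails that are clean and do not come directly from $v_i^\downarrow$ is at least
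$$\tfrac34B-\big(\tfrac14B+Q\big)-(P-1)Q=\big(\tfrac12-\eta\big)B\ge\tfrac38B .$$
Such a trail has not yet entered $G_{v_{i+1}}$. It therefore comes from the out-ramp of $v_i$, or from $w^\uparrow$ for a child $w\ne v_{i+1}$ of $v_i$. Since $x\notin G_{v_i}$, it stops in $G_{v_i}\setminus G_{v_{i+1}}$, using (∗) in the second case.

There are $m-1=g(v_0)-2$ such sets, and they are disjoint subsets of $G_{v_1}$. The subtrees $G_{v_1}$ for different entry nodes are also disjoint, as they hang off the path of $x$ at different nodes. Summing gives the second inequality.

Finally, $\sigma(x)\le2n(x)+\frac83s(x)\le\frac{32}3s(x)+3\le14s(x)$, since $s(x)\ge1$. ∎

The upper and lower bounds now have the same form. Define
$$\Lambda(\theta)=\min_{\text{segmentations}}\ \max_x\big(d(x)+\theta\,\sigma(x)\big).$$

**Theorem 6.2.** *On a tree network of maximum degree $\delta$, for every $B\ge B_0$,*
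$$\Lambda(\tau/14)\ \le\ T^\star-B+1\ \le\ \Lambda\big((24+10\log\delta)(\tau+4)\big).$$

*Proof.* The upper bound follows from Theorem 5.1.

The segmentation into single nodes shows that $\Lambda(\tau/14)\le L+\tau(L+1)/14\le2\tau L$. So the lower bound holds if $T^\star-B\ge2\tau L$. Otherwise $B\ge B_0\ge8PL(T^\star-B)$, and Lemmas 6.1 and 3.1 give
$$d(x)+\tau\sigma(x)/14\le T^\star-B+1\qquad\text{for all }x\ne r.$$
The root never attains the maximum in $\Lambda$. ∎

A segmentation attaining $\Lambda(\theta)$ can be found in $O(P^3)$ steps by dynamic programming. For each possible top $v$, try every bottom of its segment. The subtrees of the side children are then independent subproblems.

### 6.2 Combs

*Proof of Theorem 1.1(b).* Put $m=k^2$ and let $K_0$ be a single node. The tree $K_h$ has a *spine*, a path $v_1,\dots,v_m$ with root $v_1$. From each $v_i$ hangs a *tooth*, a path of $m-i+1$ edges whose last node is the root of a copy of $K_{h-1}$.

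All leaves have depth $L=hm$, and the maximum degree is 3. Moreover,
$$|K_h|=m(m+1)/2+m|K_{h-1}|\le m^2|K_{h-1}| .$$
So $P\le k^{4h}$, and $\Phi\le hk+4hk=5hk$.

Take any segmentation. We choose a tooth such that cut edges with upper end on the spine contribute at least $k$ to $\sigma(x)$, for every $x$ in the copy of $K_{h-1}$ below that tooth.

- If at least $k$ spine edges are cut, choose the tooth at $v_m$.
- Otherwise the spine splits into at most $k$ uncut pieces. One has at least $k\ge2$ nodes. Let $v_i$ be its top. Then $g(v_i)\ge k$. Since $v_{i+1}$ continues the segment, the first edge of the tooth at $v_i$ is cut. Choose this tooth.

Repeat inside the copy of $K_{h-1}$ below the chosen tooth. After $h$ rounds we reach a leaf $x$ with $d(x)=L$ and $\sigma(x)\ge hk$. Theorem 6.2 gives
$$T^\star\ge B-1+L+\tau hk/14\ge B-1+L+\tau\Phi/70 .$$
The overhead is also at least $\tau-1\ge2$ by Lemma 3.1, which absorbs the term $-1$. ∎

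The comb $K_1$ is a subgraph of the 2D mesh, with its spine in a row and its teeth in columns. It has $L=k^2$. Thus failed links can force the overhead $\Omega(\tau\sqrt L)$ on a wafer, matching Corollary 5.3.

### 6.3 Rows

**Theorem 6.3.** *On a row of $P\ge\tau^3$ PEs rooted at one end, $T^\star=B+L+\Theta(\tau^2\log P)$ for all $B\ge B_0$.*

*Proof.* The upper bound is Theorem 5.4. Put $\Delta=T^\star-B+1-L\ge\tau$. If $T^\star-B\ge2\tau L$, then $\Delta\ge P\ge\tau^2P^{1/3}$, which suffices. Otherwise Lemma 6.1 applies.

Let the segments have sizes $\ell_1,\dots,\ell_n$, starting from the far end, and put $j_i=\ell_1+\dots+\ell_i$. By Lemma 3.1, the farthest PE has $s\le\Delta/\tau$. Hence $n\le4\Delta/\tau+3/2\le6\Delta/\tau$.

For $i<n$, the top of segment $i$ has $g=\ell_i$ and distance $L-j_i+1$ from the root. It therefore has $s\le(\Delta+j_i)/\tau$. With $z=8/(3\tau)\le8/9$, we have $z\Delta\ge2$, and Lemma 6.1 gives
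$$\ell_i\le2+z(\Delta+j_i)\le z(j_i+2\Delta).$$
This also holds for $\ell_n=1$.

Put $y_i=j_i+2\Delta$, so $y_0=2\Delta$. Then $y_i\le y_{i-1}/(1-z)\le e^{9z}y_{i-1}$, and
$$P\le y_n\le2\Delta\,e^{144\Delta/\tau^2}.$$
So either $2\Delta\ge P^{5/6}\ge\tau^2P^{1/6}$, or $144\Delta/\tau^2\ge\frac16\ln P$. In both cases $\Delta=\Omega(\tau^2\log P)$. ∎

For fixed $\tau$, the linear overhead of the chain can thus be reduced to a logarithmic one, and no further.

## 7 Comparison

The constants in Theorem 5.1 are loose. We evaluate Lemma 4.1 directly for the largest configuration in [1]: $512\times512$ PEs, a corner root and $\tau=5$.

Use the tree formed by the root's row and all columns. The row without the root has 511 nodes, as does each column without its first node. Divide each into 16 segments of at most 32 nodes.

A single PE has $\alpha=\beta=7$. Lifted tops and bottoms have $\alpha\le11$ and $\beta\le22$. Each further node of a segment adds at most $11$ to the lifted $\beta$ in a column, and at most $21$ in the row. So $\beta(H_v)\le352$ in a column and $\beta(H_v)\le652$ in the row. Beyond its distance, a PE pays at most:

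- $352$ to enter its column, and $7+1$ at each of at most 48 column stations;
- $22+652$ to enter the row, and $22+7+1$ at each of at most 48 row stations;
- $22+7$ at the root.

These sum to $2879$. With $L=1022$, Lemma 4.3 gives a runtime of at most $B+3900$.

The formula of [1] for the vendor's X-Y Chain gives $2B+6132$. At $B=4096$, the two values are $7996$ and $14324$ cycles, a ratio of about $1.8$. Both are model values.

## 8 Related Work

### 8.1 Reduce on Meshes and Wafers

The closest work is that of Luczynski et al. [1], which builds on the spatial computer model [7]. We adopt their separation between the cost of passing a router and the cost of passing a PE. Their Two-Phase algorithm also divides a row into groups, but its group leaders receive $2B$ words. Their Auto-Gen algorithm optimizes one tree whose messages all move towards the root. Our schedules use both directions, so their 1D lower bound does not apply.

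Barnett et al. [8] study global sums on wormhole-routed meshes. Kumar and Jouppi [9] route AllReduce around failed mesh regions of particular shapes. Colagrande et al. [10] add multicast and reduction to on-chip routers and measure substantial speedups. Their software baselines pay for transfer setup and barriers, which our word-level model does not include.

### 8.2 Pipelined Collectives

Sanders, Speck and Träff [3] reach full bandwidth with two binary trees, where an inner node of one is a leaf of the other. Our cross operation uses the same exchange of roles, applied to whole subnetworks. On a fully connected one-port network, $B-1+\lceil\log P\rceil$ rounds are necessary and sufficient; see Träff [4] and the references there.

For arbitrary topologies, Farley [11] broadcasts one message in $\lceil\log P\rceil$ rounds of edge-disjoint calls. Patarasuk, Faraj and Yuan [12] construct contention-free trees for pipelined broadcast in switched networks. Lu et al. [13] pipeline over several spanning trees. Yang [2] characterizes optimal bandwidth at zero latency for various switch capabilities. To our knowledge, no earlier work gives full bandwidth on every direct network with an additive bound on latency like that of Theorem 1.1, or a matching lower bound.

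## 9 Conclusion

On every connected direct network, two fixed reduction trees suffice to finish a commutative Reduce within $O(\tau\Phi)$ cycles of a single message. For long vectors, no data-independent schedule improves this in the worst case, even with coding and multicast. On trees of bounded degree, the choice of a segmentation accounts for the optimal runtime up to a constant factor in $\tau$.

The optimal overhead remains open for vectors shorter than $B_0$. It is also open for individual networks with many cycles, including the intact 2D mesh, where links outside a spanning tree may allow less than logarithmic overhead.
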